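# The Price of Robustness in Repeated Bilateral Trade, Instance by Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a learner must accept on a given bilateral-trade market in order to remain safe on all others. Cheng, Zhao, Zhao and Li showed that, up to logarithms, regret $T^{\alpha}$ on independent values trades off against regret $T^{1-\alpha/3}$ on i.i.d. correlated values. We replace this worst-case frontier by a characterization for individual markets. Let $\Delta(x)$ be the suboptimality of price $x$, and let
$$\mathcal C_\varepsilon=\int_0^1\frac{\log(2+\Delta(x)/\varepsilon)}{(\Delta(x)+\varepsilon)^3}\,dx .$$
We first prove that worst-case regret $\varepsilon T$ forces regret $\Omega(\mathcal C_\varepsilon)-O(\varepsilon^{-2})$ on every market whose density stays away from zero and from the density bound. We then give a matching wrapper. It makes any learner $O(\varepsilon T)$-robust against adaptive smooth adversaries, at the cost of a constant factor and an additive $O(\mathcal C_\varepsilon)$. As a result, the known frontier holds without logarithms, without knowledge of the horizon, and against adversaries. Finally, if the $z$-optimal prices have measure $O(z^\kappa)$, the classical pair $(O(T^{2/3}),O(T^{3/4}))$ is attainable exactly when $\kappa\ge 1/3$. This covers independent markets with monotone hazard rates and densities bounded away from zero.

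## 1 Introduction

In repeated bilateral trade, an intermediary posts prices to a seller and a buyer and sees only whether they accept. With bounded densities, the optimal regret is of order $T^{2/3}$ for independent values [1]. For correlated values or a smooth adversary it is of order $T^{3/4}$, up to logarithms [2].

Cheng, Zhao, Zhao and Li [3] proved that no algorithm has this best-of-both-worlds (BoBW) pair of guarantees. Regret $O(T^\alpha)$ on independent values forces $\Omega(T^{1-\alpha/3})$ on some correlated instance. They matched this up to a logarithmic factor for $\alpha\in[2/3,3/4]$, with i.i.d. values, two-bit feedback and a known horizon. Smooth adversaries and weaker feedback were left open.

Their lower bound uses one special market, in which a whole interval of prices is optimal. Their algorithm spends about $T^\alpha$ rounds on testing in every market. This leaves a more basic question:

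*On a given market, what does a worst-case guarantee cost, and can one algorithm pay only that cost?*

We answer it with three results.

- **Every regular market has its own price of robustness.** An algorithm with worst-case regret $\varepsilon T$ has regret $\Omega(\mathcal C_\varepsilon(\nu))-O(\varepsilon^{-2})$ on each regular market $\nu$, independent or not. This holds even if the algorithm is designed for $\nu$ (Theorem 1).
- **One wrapper pays this price on all markets at once.** It turns any learner $A$ into one with regret $O(\varepsilon T)$ against adaptive smooth adversaries and $O(R_T(A;\nu)+\mathcal C_\varepsilon(\nu))$ on every bounded-density i.i.d. market. It needs only the trade bit and does not use the horizon (Theorem 2). Together, the two bounds determine the trade-off for every class of regular markets (Corollary 3).
- **Classical BoBW has a sharp threshold.** Consider independent markets with margin exponent $\kappa$, and a regret budget $\beta\gtrsim T^{2/3}$ on them. The best worst-case regret is $\Theta(T^{3/4}+T\beta^{-1/(3-\kappa)})$ (Theorem 4). The case $\kappa=0$ is the frontier of [3], now tight up to constants and valid against adversaries. For $\kappa\ge1/3$ the classical pair needs no side information.

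### 1.1 Techniques and challenges

**Perturbing an arbitrary market.** We use the checkerboard perturbation of [2, 3]. A general market has no plateau, so a perturbation at $x$ needs width proportional to $\Delta(x)+\varepsilon$. A greedy covering selects disjoint perturbations at all scales. Missing a tall perturbation is expensive, so the learner must rule it out with higher confidence. This produces the logarithm in $\mathcal C_\varepsilon$.

**Auditing against an adversary.** A one-time test of independence is of no use if the market can change afterwards. Our wrapper instead keeps a *reserve* for each price, an estimate of how far the learner is ahead of it. Prices with large reserves are audited rarely and on coarse intervals. The reserves stay nonnegative on every sample path, so robustness follows from unbiasedness alone.

**Avoiding logarithmic losses.** We take no union bounds. Each test may fail with a small constant probability, which only makes the local audit finer. A potential argument shows that unnecessary refinements disappear geometrically fast.

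### 1.2 Related work

**Bilateral trade.** The closest work is [3]. Smooth adversaries are studied in [2]. The one-bit estimator of the gain from trade comes from [1, 2, 4]. Bacchiocchi et al. [5] obtain $\widetilde O(T^{2/3})$ regret for independent values with asynchronous feedback. Under global budget balance, Chen et al. [6] determine the rate in each regime, and Lunghi et al. [7] interpolate between stochastic and adversarial benchmarks.

**Best of both worlds.** Testing and then switching to a robust algorithm goes back to Bubeck and Slivkins [8]. Auer and Chiang [9] let negative regret pay for sparser tests, and test more often after a detection. Our reserves carry that idea to a continuum of prices. Switching when an observable cost exceeds a budget appears in [10]. Our fallback is the scheme of [2] with the regularizer of [11, 12].

**Instance-dependent Lipschitz learning.** Adaptive partitions come from zooming [13, 14], and margin conditions from [15]. Integrals of inverse gaps govern certified Lipschitz optimization [16–18] and stochastic Lipschitz bandits [19]. Our functional is of the same type. Here the learner outputs no certificate, and must control cumulative regret when the objective changes adversarially.

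## 2 Problem Setting

In round $t$ the learner posts $(P_t,Q_t)\in\mathcal U=\{(p,q):0\le p\le q\le1\}$ to agents with values $(S_t,B_t)\in[0,1]^2$. As in [2, 3], the unobserved reward is
$$Y_t=\big((P_t-S_t)+(B_t-Q_t)\big)\mathbf 1\{S_t\le P_t,\ Q_t\le B_t\}\in[0,1].$$
*Two-bit* feedback reveals $\mathbf 1\{S_t\le P_t\}$ and $\mathbf 1\{Q_t\le B_t\}$. *One-bit* feedback reveals their product, the trade bit. *Asynchronous* feedback reveals the trade bit and the buyer's bit.

**Objective and benchmark.** For a law $\nu$, let $r_\nu(p,q)$ be the expected reward. Put $g_\nu(x)=r_\nu(x,x)$, $g^*_\nu=\max_xg_\nu(x)$ and $\Delta_\nu=g_\nu^*-g_\nu$. Comparing rewards pointwise gives $r_\nu(p,q)\le g_\nu(p)\le g^*_\nu$.

Fix a known $M\ge1$, and let $\mathcal H(M)$ be the laws with density at most $M$. A *smooth adversary* chooses the law $\nu_t\in\mathcal H(M)$ of $(S_t,B_t)$ from the entire past. The regret of $A$ is
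$$\sup_{x\in[0,1]}\ \mathbb E\sum_{t=1}^T\big(g_{\nu_t}(x)-Y_t\big).$$
We write $W_T(A)$ for its supremum over smooth adversaries, and $R_T(A;\nu)$ for its value when $\nu_t\equiv\nu$.

**Instance classes.** Let $\mathcal E_{\rm IV}(M)$ be the product laws in $\mathcal H(M)$. A law is *$\sigma$-regular* if its density lies in $[\sigma,M-\sigma]$, where $\sigma\in(0,1]$.

For $\nu\in\mathcal H(M)$, the curve $g_\nu$ vanishes at $0$ and $1$ and is $M$-Lipschitz [2]. Indeed, for $x<y$,
$$g_\nu(y)-g_\nu(x)=\mathbb E[(B-S)\mathbf 1\{x<S\le y\le B\}]-\mathbb E[(B-S)\mathbf 1\{S\le x\le B<y\}],$$
and both terms lie in $[0,M(y-x)]$. If the density is at least $\sigma$, then $g^*_\nu\ge g_\nu(1/2)\ge\sigma/8$, and so
$$\Delta_\nu(x)\le\tfrac{\sigma}{16}\quad\Longrightarrow\quad \tfrac{\sigma}{16M}\le x\le1-\tfrac{\sigma}{16M}.\tag{1}$$

**The complexity functional.** For $\varepsilon>0$ define
$$\mathcal C_\varepsilon(\nu)=\int_0^1\frac{\log(2+\Delta_\nu(x)/\varepsilon)}{(\Delta_\nu(x)+\varepsilon)^3}\,dx,\qquad J_\varepsilon(\nu)=\int_0^1\frac{dx}{(\Delta_\nu(x)+\varepsilon)^3}.$$
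For $\varepsilon\le1\le K$,
$$J_\varepsilon\ge\frac{\varepsilon^{-2}}{8M},\qquad (\log2)J_\varepsilon\le\mathcal C_\varepsilon\le\varepsilon^{-3},\qquad \mathcal C_{\varepsilon/K}\le K^4\mathcal C_\varepsilon.\tag{2}$$
For the first bound, integrate over the prices within $\varepsilon/M$ of a maximizer. The others follow from $\log(1+z)\le z$ and $\log(2+Kz)\le K\log(2+z)$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $M$, and on $\sigma,\kappa,H$ where these appear. The symbol $\asymp$ hides such constants.

## 3 The Instance-Wise Lower Bound

We first bound the cost of robustness from below. It suffices to require robustness against i.i.d. markets with the same marginals.

**Theorem 1 (Price of robustness).** *Let $\nu$ be $\sigma$-regular, $\varepsilon\in(0,1]$ and $T\ge1$. Let $A$ be an algorithm with two-bit feedback. Suppose that $R_T(A;\mu)\le\varepsilon T$ for every $\mu\in\mathcal H(M)\setminus\{\nu\}$ with the same marginals as $\nu$. Then*
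$$R_T(A;\nu)\ \ge\ c\,\mathcal C_\varepsilon(\nu)-C\varepsilon^{-2}.$$

If $\nu$ has an interval of optimal prices, the bound has order $\varepsilon^{-3}$, which gives the exponent of [3].

*Proof sketch.* Put $u=\Delta_\nu(x)+\varepsilon$. A perturbation of width $\Theta(u)$ around $x$ makes all prices outside it $\Omega(u)$-suboptimal. A robust learner may overlook it with probability only $O(\varepsilon/u)$. It must therefore spend $\Omega(u^{-2}\log(1+u/\varepsilon))$ rounds on actions that reveal the perturbation, each at constant regret. Disjoint perturbations are revealed by disjoint sets of actions, so these costs add up. Appendix A gives the full proof.

## 4 A Wrapper That Attains the Price

The wrapper takes a base learner $A$ and parameters $\lambda\ge1$ and $\theta\in(0,1/4]$. Set
$$a=2^{17},\qquad\lambda_0=32(a+7M),\qquad n_j=2^j,\qquad\delta_j=\lambda_0\lambda\, n_j^{-\theta}.$$
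Epoch $j\ge0$ consists of rounds $n_j,\dots,2n_j-1$. Let $j_0\ge1$ be the first index with $\delta_j\le1$. Within an epoch we write $n=n_j$ and $\delta=\delta_j$.

**Probes.** The routine $\mathsf{Probe}(p,q)$ draws $U$ uniformly from $[0,1]$. If $U<p$ it posts $(U,q)$, and if $U>q$ it posts $(p,U)$. In both cases it outputs the trade bit. Otherwise it posts $(p,q)$ and outputs $0$. Under a law $\nu$ its mean is
$$\mathbb P(S\le U<p,\ q\le B)+\mathbb P(S\le p,\ q<U\le B)=r_\nu(p,q).$$
The routine $\mathsf{Compare}(z,z')$ tosses a fair coin and outputs either $2\,\mathsf{Probe}(z)$ or $-2\,\mathsf{Probe}(z')$. It uses one round and has mean $r_\nu(z)-r_\nu(z')$. An argument may be a distribution on $\mathcal U$, from which a fresh pair is drawn.

**Tests.** A test $\tau$ has a *size* $m_\tau\ge1$, a *height* $h_\tau\ge m_\tau^{-1/2}$, and a counter $X_\tau$ that starts at $0$ when the test is opened. It is active until it *fails*, which happens when $X_\tau<-h_\tau n$. Its counter is then frozen. The *load* is the total size of all tests opened so far in the epoch, including failed ones.

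Let the *reference* $\pi$ be the empirical distribution of the pairs posted in the previous epoch. Let $z_t$ be the pair that $A$ wants to post next. It stays pending until it is posted. There are two kinds of tests.

- The *cell test* of a dyadic interval $I\subseteq[0,1)$ with left endpoint $x_I$ has size $|I|^{-2}$ and height $|I|$. It uses $\mathsf{Compare}(\pi,(x_I,x_I))$. Its successors are the two halves of $I$. Dyadic intervals are half-open.
- The *ladder test* $k\ge0$ has size $m_k=4^k\delta^{-2}$ and height $h_k=m_k^{-1/2}+m_k^{1/2}n^{-5/8}$. It uses $\mathsf{Compare}(z_t,\pi)$. Its successor is ladder test $k+1$.

Cell tests check that no price beats the reference. The ladder checks that the reference does not beat $A$. This separation prevents a short burst of bad play by $A$ from making many cell tests fail together.

**Algorithm 1.** $\mathsf{RAM}_{\lambda,\theta}(A)$: Reserve-Auditing Meta-Strategy.

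Run $A$ in epochs $j<j_0$. Set the reserve $Z\equiv0$ on $[0,1)$. In each epoch $j\ge j_0$:

1. Add $6M\delta n$ to $Z$. Call a dyadic interval $I$ *affordable* if $Z\ge6M|I|n$ on $I$. Let $\mathcal P_j$ be the set of maximal affordable intervals. Open their cell tests and ladder test $0$.
2. Before each round, check whether the load exceeds $n^{3/4}$. If so, run the fallback $\mathsf{FB}_n$ of Lemma 9 for the rest of the epoch. Otherwise the round is *audited*:
   - Select at most one active test, choosing $\tau$ with probability $\rho_\tau=am_\tau/n$.
   - If $\tau$ is selected, run its comparison and add the output divided by $\rho_\tau$ to $X_\tau$.
   - If no test is selected, post $z_t$ and give the feedback to $A$.
   - Add $\delta$ to every active cell counter. Then open the successors of any test that has failed.
3. At the end of the epoch, add $\sum_{I\ni x}(X_I-M|I|n)$ to $Z(x)$, summing over the cells opened in this epoch. Discard all tests.

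The selection probabilities sum to at most $an^{-1/4}\le\delta/2\le1/2$, because $\delta\ge\lambda_0n^{-1/4}$.

**Theorem 2 (Robustness at the instance-wise price).** *Let $A$ be any learner in one of the three feedback models. Then $A'=\mathsf{RAM}_{\lambda,\theta}(A)$ works in the same model. For every $T$ up to the horizon of $A$ (if it has one), with $\varepsilon=\lambda T^{-\theta}$,*
$$W_T(A')\le C\varepsilon T,$$
*and for every $\nu\in\mathcal H(M)$,*
$$R_T(A';\nu)\le C\big(R_T(A;\nu)+\theta^{-1}\mathcal C_\varepsilon(\nu)\big).$$
*The constant $C$ depends only on $M$.*

*Proof sketch.* The heights of nested cells decrease geometrically, so the reserve covers every possible loss of the cell counters. Since the counters are unbiased, the regret is $O(\sum_j\delta_jn_j)$ against any smooth adversary.

On an i.i.d. market, cells much shorter than $\Delta_\nu+\delta$ earn reserve and merge in the next epoch. The expected size of $\mathcal P_j$ therefore halves in each epoch, up to an additive $O(J_{\delta_j})$ and terms that can be absorbed. The expected load bounds the cost of both the comparisons and the fallback. Finally, $\sum_jJ_{\delta_j}=O(\theta^{-1}\mathcal C_\varepsilon)$. Appendix B gives the full proof.

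For a class $\mathcal E$ and a fixed feedback model, let $\mathfrak M_T(\mathcal E)=\inf_A\sup_{\nu\in\mathcal E}R_T(A;\nu)$. Let $\mathfrak M_T(\mathcal E;\varepsilon)$ be the same infimum over algorithms with $W_T(A)\le\varepsilon T$.

**Corollary 3 (The trade-off for every class).** *For every nonempty class $\mathcal E$ of $\sigma$-regular laws and every $\varepsilon\in[CT^{-1/4},1]$,*
$$\mathfrak M_T(\mathcal E;\varepsilon)+\varepsilon^{-2}\ \asymp\ \mathfrak M_T(\mathcal E)+\sup_{\nu\in\mathcal E}\mathcal C_\varepsilon(\nu).$$
*If $g_\nu$ is differentiable at a maximizer for some $\nu\in\mathcal E$, the term $\varepsilon^{-2}$ can be dropped for all $\varepsilon\le\varepsilon_0(\nu)$.*

*Proof.* The lower bound follows from Theorem 1 and $\mathfrak M_T(\mathcal E;\varepsilon)\ge\mathfrak M_T(\mathcal E)$. For the upper bound, apply Theorem 2 to a nearly minimax learner with $\theta=1/4$ and $\lambda=\varepsilon T^{1/4}/C$, and use (2).

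For the last claim, the maximizer $x^*$ is interior by (1), so $\Delta_\nu(x^*+y)=o(|y|)$. Hence $\mathrm{Leb}\{\Delta_\nu\le\varepsilon\}/\varepsilon\to\infty$ and $\varepsilon^2\mathcal C_\varepsilon(\nu)\to\infty$ as $\varepsilon\to0$. □

For example, take $M\ge2$ and the uniform market. Here $\Delta(x)=(x-1/2)^2/2$ and $\mathcal C_\varepsilon\asymp\varepsilon^{-5/2}$. Among algorithms with worst-case regret $CT^{3/4}$, the least possible regret on this market is therefore $\Theta(T^{5/8})$.

## 5 Restoring Classical BoBW without Side Information

We now specialize to independent values. For $\kappa\in[0,1)$ and $H\ge1$, let
$$\mathcal E_\kappa(M,H)=\big\{\nu\in\mathcal E_{\rm IV}(M):\ \mathrm{Leb}\{x:\Delta_\nu(x)\le z\}\le Hz^\kappa\text{ for all }z>0\big\}.$$
Note that $\mathcal E_0(M,H)=\mathcal E_{\rm IV}(M)$. We use one result from the literature. With two-bit feedback and known $T$, Scouting Bandits has regret at most $C(M)T^{2/3}$ on $\mathcal E_{\rm IV}(M)$ ([1, Theorem 3]; see also [3, Theorem 11]).

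**Theorem 4 (The frontier for every margin).** *There is an absolute constant $M_0$ with the following property. Let $\kappa\in[0,1)$, $M\ge M_0$ and $H\ge H_0(\kappa)$. With two-bit feedback, for all $T$ and all $\beta\ge CT^{2/3}$,*
$$\inf\Big\{W_T(A):\sup_{\nu\in\mathcal E_\kappa(M,H)}R_T(A;\nu)\le\beta\Big\}\ \asymp\ T^{3/4}+T\beta^{-1/(3-\kappa)}.$$
*The upper bound holds for all $M,H\ge1$. The lower bound uses only i.i.d. markets.*

Taking $\beta\asymp T^{2/3}$ shows that the classical pair is attainable if and only if $\kappa\ge1/3$.

*Proof sketch.* The margin condition gives $\mathcal C_\varepsilon\le4H\varepsilon^{\kappa-3}$, so Theorem 2 applied to Scouting Bandits yields the upper bound. For the lower bound, we solve a differential equation to obtain a regular product law with $\Delta(x)\asymp|x-1/2|^{1/\kappa}$, and apply Theorem 1. Appendix C gives the full proof.

The horizon need not be known. Restart Scouting Bandits on doubling horizons, and wrap it with $\lambda=1$ and $\theta=\alpha/3$, where $\alpha\in[2/3,3/4]$. At every $T$, the regret is $O(T^\alpha)$ on $\mathcal E_{\rm IV}(M)$ and $O(T^{1-\alpha/3})$ against smooth adversaries.

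The favorable side of the threshold includes a standard economic class.

**Proposition 5 (Monotone hazard rates).** *Let $\nu$ be a product law with density in $[\sigma,M]$. Suppose that $\mathbb P(S\le x)$ and $\mathbb P(B\ge x)$ are log-concave in $x$. Then $\nu\in\mathcal E_{1/2}(M,H)$ for some $H=H(M,\sigma)$. Hence one algorithm, which does not know $\sigma$, has regret $O(T^{2/3})$ on all such markets and $O(T^{3/4})$ against smooth adversaries.*

## 6 Further Discussion

**Weaker feedback.** With asynchronous feedback, [5] gives a learner with regret $\widetilde O(T^{2/3})$ for independent values with bounded densities. Using it as the base learner extends Theorem 4 to that model for all $\beta\ge T^{2/3}\,\mathrm{polylog}(T)$. This answers the question of [3] about that model.

**A known optimal value.** When $g^*_\nu$ is given, [3] obtains the classical pair up to polylogarithmic factors, using a specially designed base learner. Our ladder alone removes those factors and works with any base learner.

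**Proposition 6.** *Given $T$, the value $g_\nu^*$ and any learner $A$, there is an algorithm with regret at most $C\min\{T^{3/4},\,R_T(A;\nu)+\sqrt T\}$ on every $\nu\in\mathcal H(M)$.*

Both propositions are proved in Appendix C.

## 7 Conclusion and Limitations

The cost of a worst-case guarantee in bilateral trade is an explicit integral of the market's gap function, and a single wrapper attains it. On independent values, the cost exceeds $T^{2/3}$ only when the gain curve is very flat near its maximum.

Several limitations remain. The lower bound requires a regular density. Its additive $\varepsilon^{-2}$ term can make it vacuous when the maximum is a sharp kink. The wrapper needs $M$, and its constants are large. As in [2], the comparator price is fixed outside the expectation, and we claim no high-probability guarantee.

## A Proof of Theorem 1

We first choose disjoint intervals that capture the integral. We then show that each interval forces its own exploration.

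Write $u(x)=\Delta_\nu(x)+\varepsilon$ and $F(u)=u^{-3}\log(1+u/\varepsilon)$, so that $\mathcal C_\varepsilon(\nu)=\int_0^1F(u(x))\,dx$. The reflections $(s,b)\mapsto(1-b,1-s)$ and $(p,q)\mapsto(1-q,1-p)$ preserve rewards and swap the two bits. We may therefore assume that $[0,1/2]$ carries at least half of the integral.

### A.1 The hard family

Set
$$\Lambda=\frac{2^{13}}{\sigma},\qquad u_0=\frac{\sigma}{32M\Lambda},\qquad G=\{x\in[0,1/2]:u(x)\le u_0\}.$$
For $x\in G$ let $I(x)$ be the open interval with center $x$ and radius $\Lambda u(x)$. This radius is at most $\sigma/(32M)\le1/32$. By (1), $I(x)\subseteq[\sigma/(32M),5/8]$.

**Lemma 7 (Covering).** *There are finitely many points $x_i\in G$ with disjoint intervals $I_i=I(x_i)$ such that, with $u_i=u(x_i)$,*
$$8\Lambda\sum_iu_iF(u_i)\ \ge\ \tfrac12\mathcal C_\varepsilon(\nu)-\frac1{\varepsilon u_0^2}.$$

*Proof.* Repeatedly choose $x_i$, $i\ge1$, to minimize $u$ among the points of $G$ whose intervals miss all earlier ones. These points form a compact set. The process stops because every interval has length at least $2\Lambda\varepsilon$.

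For $x\in G$, let $i$ be the first index with $I(x)\cap I_i\ne\emptyset$. Then $u(x)\ge u_i$, and hence $|x-x_i|\le2\Lambda u(x)$. Since $u^2F(u)$ is decreasing, $F$ is decreasing and $\int_{u_i}^\infty F\le u_iF(u_i)$. Thus
$$\int_GF(u(x))\,dx\le\sum_i\int_{\mathbb R}F\Big(\max\Big\{u_i,\frac{|y|}{2\Lambda}\Big\}\Big)dy\le8\Lambda\sum_iu_iF(u_i).$$
On $[0,1/2]\setminus G$ we have $F(u(x))\le1/(\varepsilon u_0^2)$. □

Let $\ell_i=\Lambda u_i$, and define
$$\phi_i=\mathbf 1_{(x_i-\ell_i,\,x_i]}-\mathbf 1_{(x_i,\,x_i+\ell_i)},\qquad\psi=\mathbf 1_{(7/8,\,1]}-\mathbf 1_{(3/4,\,7/8]}.$$
Obtain $\mu_i$ by adding $\frac\sigma2\phi_i(s)\psi(b)$ to the density of $\nu$. Its density lies in $[\sigma/2,M]$. It has the same marginals as $\nu$, because $\phi_i$ and $\psi$ integrate to zero. Put
$$\bar\phi_i(p)=\int_0^p\phi_i=(\ell_i-|p-x_i|)_+,\qquad\bar\psi(q)=\int_q^1\psi=\big(\tfrac18-|q-\tfrac78|\big)_+,$$
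and let $\mathcal U_i=I_i\times(3/4,1)$.

**Lemma 8 (Gap, information and cost).**

*(i) If $p\notin I_i$, then $g^*_{\mu_i}-r_{\mu_i}(p,q)\ge32u_i$.*

*(ii) The KL divergence from the two-bit feedback law under $\nu$ to that under $\mu_i$ is at most $16M\ell_i^2\,\mathbf 1\{(p,q)\in\mathcal U_i\}$.*

*(iii) If $(p,q)\in\mathcal U_i$, then $g^*_\nu-r_\nu(p,q)\ge\sigma/256$.*

*Proof.* (i) We have $\int b\,\psi(b)\,db=1/64$ and $\int s\,\phi_i(s)\,ds=-\ell_i^2$. Therefore
$$g_{\mu_i}(y)-g_\nu(y)=\begin{cases}\sigma\bar\phi_i(y)/128,&y\le3/4,\\ \sigma\ell_i^2\bar\psi(y)/2,&y>3/4.\end{cases}$$
At $x_i$ this equals $64u_i$. Outside $I_i$ it is at most $\sigma\ell_i^2/16\le\sigma\ell_i/512=16u_i$. So $g^*_{\mu_i}\ge g^*_\nu+63u_i$, while $r_{\mu_i}(p,q)\le g_{\mu_i}(p)\le g^*_\nu+16u_i$.

(ii) Each of the four outcome probabilities changes by $\pm\frac\sigma2\bar\phi_i(p)\bar\psi(q)$. This vanishes outside $\mathcal U_i$. On $\mathcal U_i$ it is at most $\frac\sigma2\ell_i(1-q)$ in absolute value. There each outcome is a rectangle of area at least $\sigma(1-q)/(32M)$, so its $\mu_i$-probability is at least $\sigma^2(1-q)/(64M)$. Bounding KL by the $\chi^2$ divergence gives $64M\ell_i^2(1-q)\le16M\ell_i^2$.

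(iii) Since $p\le5/8$ and $q\ge3/4$,
$$r_\nu(p,q)\le g_\nu(3/4)-\mathbb E_\nu[(B-S)\mathbf 1\{5/8<S\le3/4\le B\}]\le g^*_\nu-\sigma\cdot\tfrac1{32}\cdot\tfrac3{16}.\qquad\square$$

### A.2 Completion of the proof

Let $E_i$ be the event that $P_t\in I_i$ in at most $T/2$ rounds. Lemma 8(i) and the hypothesis give $\varepsilon T\ge16u_iT\,\mathbb P_{\mu_i}(E_i)$. The complements of the $E_i$ are pairwise disjoint. Hence $\mathbb P_\nu(E_i)\ge1/2$ for all indices but at most one.

Fix such an index, and let $N_i$ count the rounds with $(P_t,Q_t)\in\mathcal U_i$. The chain rule for KL divergence, Lemma 8(ii) and data processing give
$$16M\ell_i^2\,\mathbb E_\nu N_i\ \ge\ \mathbb P_\nu(E_i)\log\frac1{\mathbb P_{\mu_i}(E_i)}-\log2\ \ge\ \frac12\log\frac{4u_i}{\varepsilon}\ \ge\ \frac12\log\Big(1+\frac{u_i}\varepsilon\Big).$$
Thus $\mathbb E_\nu N_i\ge u_iF(u_i)/(32M\Lambda^2)$. The exceptional index has $u_iF(u_i)\le\varepsilon^{-2}$. The sets $\mathcal U_i$ are disjoint, so Lemma 8(iii) yields
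$$R_T(A;\nu)\ge\frac{\sigma}{256\cdot32M\Lambda^2}\Big(\sum_iu_iF(u_i)-\varepsilon^{-2}\Big).$$
Lemma 7 and $\varepsilon\le1$ complete the proof. □

## B Proof of Theorem 2

We analyze the fallback and the reserve, then the adversarial case, and then the i.i.d. case. We stop the process after round $T$, which lies in epoch $j_T=\lfloor\log_2T\rfloor$. The symbol $\mathbb E_t$ denotes expectation given the past, the law $\nu_t$ and the pending pair $z_t$.

### B.1 The fallback and the reserve

**Lemma 9 (Fallback).** *There is a one-bit algorithm $\mathsf{FB}_n$ whose regret against any smooth adversary, over any fixed number of rounds up to $n$, is at most $7Mn^{3/4}$.*

*Proof.* Let $K=\lceil n^{1/4}\rceil$, $\gamma=n^{-1/4}$ and $\eta=\sqrt{\gamma/n}$. Let $w_t$ minimize $\eta\langle w,\sum_{s<t}\hat\ell_s\rangle-2\sum_k\sqrt{w_k}$ over the simplex in $\mathbb R^K$. Draw $i\sim w_t$. With probability $1-\gamma$, post $(i/K,i/K)$ and set $\hat\ell_t=0$. Otherwise set
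$$\hat\ell_t=\frac{1-\mathsf{Probe}(i/K,i/K)}{\gamma w_{t,i}}\,e_i .$$
Then $\mathbb E_t\hat\ell_{t,k}=1-g_{\nu_t}(k/K)$ and $\mathbb E_t\hat\ell_{t,k}^2\le1/(\gamma w_{t,k})$.

The follow-the-regularized-leader inequality [20, Chapter 28] states that, for every coordinate $i^*$,
$$\sum_t\langle w_t-e_{i^*},\hat\ell_t\rangle\le\frac{2\sqrt K}\eta+\sum_t\Big(\langle w_t-w_{t+1},\hat\ell_t\rangle-\frac{D(w_{t+1},w_t)}\eta\Big).$$
Here $D(v,w)=\sum_k(\sqrt{w_k}-\sqrt{v_k})^2/\sqrt{w_k}$ is the Bregman divergence of the regularizer. Use $w_k-v_k\le2\sqrt{w_k}(\sqrt{w_k}-\sqrt{v_k})$ and $\hat\ell_t\ge0$, and maximize a quadratic in each coordinate. This bounds the $t$-th summand by $\eta\sum_kw_{t,k}^{3/2}\hat\ell_{t,k}^2$, whose mean is at most $\eta\sqrt K/\gamma$.

The expected total is at most $3\sqrt{Kn/\gamma}\le5n^{3/4}$. Probing adds at most $\gamma n$, and discretization adds at most $Mn/K$. □

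Let $\Psi_j=\sum_{I\in\mathcal P_j}|I|^{-2}$.

**Lemma 10 (Solvency).** *The following hold on every sample path, in every epoch $j\ge j_0$.*

*(i) $\mathcal P_j$ is a partition of $[0,1)$, and $\Psi_j\le8\delta^{-3}$.*

*(ii) At any time, if $I$ is the active cell containing $x$, then*
$$Z(x)+\sum_{I'\ni x\text{ opened}}(X_{I'}-M|I'|n)\ge3M|I|n.$$

*(iii) At any time, the ladder counters sum to at least $-8\delta n$.*

*Proof.* In one round a counter falls by at most $2n/(am_\tau)\le h_\tau n$. Hence $X_\tau\ge-2h_\tau n$ always.

Assume inductively that $Z\ge0$ before step 1. After step 1, every dyadic interval of length at most $\delta$ is affordable. The maximal affordable intervals therefore form a partition with lengths above $\delta/2$. This gives (i).

Let $I_0\in\mathcal P_j$ contain $x$. The opened cells containing $x$ form a chain from $I_0$ to $I$, of total length $2|I_0|-|I|$. Each term of the sum in (ii) is at least $-3M|I'|n$, and $Z(x)\ge6M|I_0|n$. This gives (ii). In particular $Z\ge0$ after step 3, which closes the induction.

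Only ladder tests with $m_k\le n^{3/4}$ ever run. Their heights sum to at most $2\delta+2n^{-1/4}\le4\delta$. This gives (iii). □

### B.2 Adversarial analysis

Fix $x\in[0,1)$, which suffices by continuity. In an audited round, let $I$ be the active cell containing $x$, and let $k$ be the active ladder test. The increments $dX$ of their counters satisfy
$$\mathbb E_t\,dX_I=\delta+r_{\nu_t}(\pi)-g_{\nu_t}(x_I),\qquad\mathbb E_t\,dX_k=r_{\nu_t}(z_t)-r_{\nu_t}(\pi).\tag{3}$$
A test is selected with probability at most $\delta$, so $\mathbb E_tY_t\ge r_{\nu_t}(z_t)-\delta$. By the Lipschitz property,
$$\mathbb E_t[g_{\nu_t}(x)-Y_t]\le2\delta+M|I|-\mathbb E_t[dX_I+dX_k].$$
Sum over the audited rounds and use Lemma 10(iii). Apply Lemma 9 conditionally on the history at the switch, if there is one. The expected regret against $x$ in the epoch is then at most
$$(10+7M)\delta n+\mathbb E\sum_{I\ni x\text{ opened}}(M|I|n-X_I).$$

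Steps 1 and 3 are the only changes to $Z$. So Lemma 10(ii), applied at time $T$, shows that the last sums total at most $\sum_j6M\delta_jn_j$ over all epochs. An epoch $j<j_0$ costs at most $n_j\le\delta_jn_j$. Therefore
$$W_T(A')\le23M\sum_{j\le j_T}\delta_jn_j\le69M\lambda_0\,\lambda T^{1-\theta}.$$

### B.3 The load on an i.i.d. market

Fix $\nu\in\mathcal H(M)$ and drop it from the notation. Assume $j_T\ge j_0$, since otherwise $A'$ coincides with $A$.

Let $G_j\ge0$ be the sum of $g^*-r(P_t,Q_t)$ over epoch $j$. Let $G_j^A$ be the part from rounds given to $A$. Whether a round is given to $A$ is decided independently of that round's values. These rounds thus form an initial segment, of length at most $T$, of a run of $A$ on $\nu$. All gaps are nonnegative, so
$$\sum_j\mathbb EG_j^A\le R_T(A;\nu).\tag{4}$$
Let $D_j$ be the sum of $g^*-r(z_t)$ over the audited rounds of epoch $j$. Each such round goes to $A$ with conditional probability at least $1/2$. Hence $\mathbb ED_j\le2\mathbb EG_j^A$.

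Call epoch $j\ge j_0$ *good* if $g^*-r(\pi)\le\delta/2$, and *bad* otherwise. This is determined at the start of the epoch. Since $g^*-r(\pi)=2G_{j-1}/n$ and $\delta n\ge\lambda_0n^{3/4}$, Markov's inequality gives
$$n^{3/4}\,\mathbb P(j\text{ bad})\le4\,\mathbb EG_{j-1}/\lambda_0.\tag{5}$$

Split each counter into its *drift*, the sum of the conditional means in (3), and a martingale. Say that $\tau$ *deviates* if its martingale is ever at most $-h_\tau n/2$. Each increment has conditional variance at most $4/\rho_\tau$. By the $L^2$ maximal inequality, conditionally on the history when $\tau$ is opened,
$$\mathbb P(\tau\text{ deviates})\le\frac{4n/\rho_\tau}{(h_\tau n/2)^2}=\frac{16}{am_\tau h_\tau^2}\le\omega:=2^{-13}.\tag{6}$$

Let $V_j$ and $L_j$ be the total sizes of the cell tests and of the ladder tests opened in epoch $j$. Both are bounded, since the failed tests have total size at most $n^{3/4}$.

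**Lemma 11 (Growth within an epoch).**

*(i) Given the history at the start of a good epoch, $\mathbb E[V_j-\Psi_j]\le16\omega\Psi_j$.*

*(ii) $\mathbb EL_j\le2\delta^{-2}+32\,\mathbb ED_j$.*

*Proof.* (i) In a good epoch, the drift of cell $I$ is at least $\Delta(x_I)+\delta/2>0$ per audited round. So a cell can fail only if it deviates. We have $V_j=\Psi_j+8\sum_{I\text{ failed}}|I|^{-2}$. Summing (6) over the opened cells gives $\mathbb EV_j\le\Psi_j+8\omega\,\mathbb EV_j$, which implies the claim.

(ii) We have $L_j=\delta^{-2}+4\sum_{k\text{ failed}}m_k$. The drift of any ladder test is at least $-D_j$. If test $k$ fails without deviating, then $D_j\ge h_kn/2\ge m_k^{1/2}n^{3/8}/2$. Equivalently,
$$m_k\le2D_j\,m_k^{1/2}n^{-3/8}.$$
Failed tests have $m_k^{1/2}\le n^{3/8}$, and these square roots double with $k$. So the tests that fail without deviating have total size at most $4D_j$. By (6),
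$$\mathbb EL_j\le\delta^{-2}+4\omega\,\mathbb EL_j+16\,\mathbb ED_j.\qquad\square$$

Let $N_j=\min\{V_j+L_j,\,n^{3/4}\}$. Lemma 11 and (5) give
$$\mathbb EN_j\le2\,\mathbb E\Psi_j+2\delta_j^{-2}+64\,\mathbb EG_j^A+4\,\mathbb EG_{j-1}/\lambda_0.\tag{7}$$
Call the epoch *overloaded* if $V_j+L_j>n^{3/4}$. This has probability at most $\mathbb EN_j/n^{3/4}$, and the fallback runs only in this case. In every audited round, the selection probabilities sum to at most $aN_j/n$. Together with Lemma 9, this gives
$$\mathbb EG_j\le\mathbb EG_j^A+(a+7M)\,\mathbb EN_j.\tag{8}$$

### B.4 Contraction across epochs

The *size* of a dyadic partition is $\sum_I|I|^{-2}$. Refining a partition increases its size. Two cells form a *pair* if they are the halves of one dyadic interval.

**Lemma 12 (Merging).** *Merging all pairs in a finite dyadic partition of size $\Psi$ gives a partition of size at most $\Psi/4+1$.*

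*Proof.* The one-cell partition is trivial. Otherwise, let $\Psi'$ and $\Psi''$ be the total sizes of the paired and unpaired cells. The sibling of an unpaired cell is subdivided, so it contains a pair. Assign the cell to one such pair.

A pair of cells of length $\ell$ receives at most one cell of each length $2\ell,4\ell,\dots$. These have total size at most $\ell^{-2}/3$, while the pair has size $2\ell^{-2}$. Thus $\Psi''\le\Psi'/6$. The new size is $\Psi'/8+\Psi''\le(\Psi'+\Psi'')/4$. □

**Lemma 13 (Contraction).** *For $j_0\le j<j_T$,*
$$\mathbb E\Psi_{j+1}\le\tfrac12\mathbb E\Psi_j+CJ_{\delta_j}+(\mathbb EN_j+\mathbb EG_{j-1})/\lambda_0.$$

*Proof.* **Step 1: bad or overloaded epochs.** Lemma 10(i) always gives $\Psi_{j+1}\le16\delta^{-3}\le n^{3/4}/\lambda_0$. By (5) and the bound on the overload probability, these cases contribute at most the last term.

**Step 2: critical cells.** Call a dyadic interval $I$ *critical* if $\Delta(x_I)+\delta/2<25M|I|$. Every $x$ in such an interval satisfies $\Delta(x)+\delta\le51M|I|$. Summing a geometric series for each $x$,
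$$\sum_{I\text{ critical}}|I|^{-2}=\int_0^1\sum_{I\ni x\text{ critical}}|I|^{-3}\,dx\le\tfrac87(51M)^3J_\delta.\tag{9}$$

**Step 3: an affordable partition.** Suppose the epoch is good and not overloaded, so all $n$ rounds are audited. Call $I\in\mathcal P_j$ *safe* if it is not critical and does not deviate. A safe cell never fails and ends with $X_I\ge(25M-\frac12)|I|n$. After step 3 of the algorithm, the reserve on it is at least
$$24M|I|n=6M(2|I|)\,n_{j+1}.$$
So in the next epoch, safe cells are affordable, and so is the union of a safe pair.

Now let $I$ be any cell that is active at the end of the epoch. By Lemma 10(ii), its reserve is at least $3M|I|n=6M(|I|/4)n_{j+1}$. Its four quarters are therefore affordable, and they have total size $64|I|^{-2}$.

Build a partition from $\mathcal P_j$ as follows. Merge the safe pairs and keep the other safe cells. Replace each unsafe cell by the quarters of the final active cells it contains. Every resulting cell is affordable, so this partition refines $\mathcal P_{j+1}$. A kept safe cell is either unpaired or paired with an unsafe cell. Lemma 12 therefore gives
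$$\Psi_{j+1}\le\frac{\Psi_j}4+1+65\sum_{I\in\mathcal P_j\text{ unsafe}}|I|^{-2}+64(V_j-\Psi_j).$$

**Step 4: expectations.** Condition on the start of a good epoch. The right side is nonnegative, so we may drop the restriction that the epoch is not overloaded. By (6), (9) and Lemma 11(i), its mean is at most
$$(\tfrac14+65\omega+1024\omega)\Psi_j+1+CJ_\delta.$$
The coefficient of $\Psi_j$ is below $1/2$, and $J_\delta\ge1/8$. □

### B.5 Completion of the proof

Let $\bar\Psi$, $\bar N$ and $\bar J$ be the sums of $\mathbb E\Psi_j$, $\mathbb EN_j$ and $J_{\delta_j}$ over $j_0\le j\le j_T$. Put $R=R_T(A';\nu)$ and $R_A=R_T(A;\nu)$. Since $\delta_{j_0-1}>1$, Lemma 10(i) gives $\Psi_{j_0}\le16\le128\bar J$. Summing Lemma 13, (7) and (8), and using (2) and (4), we get
$$\bar\Psi\le C\bar J+\frac{2(\bar N+R)}{\lambda_0},\qquad\bar N\le2\bar\Psi+16M\bar J+64R_A+\frac{4R}{\lambda_0},\qquad R\le R_A+(a+7M)\bar N.$$
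Substitute the first inequality into the second, and then use the third. By the choice of $\lambda_0$,
$$\bar N\le C\bar J+64R_A+\frac{4\bar N+8R}{\lambda_0}\le C\bar J+65R_A+\frac{\bar N}2 .$$
Hence $R\le C(R_A+\bar J)$.

It remains to bound $\bar J$. We have $\delta_j\ge2^{\theta(j_T-j)}\varepsilon$. For each integer $k$, at most $2/\theta$ indices satisfy $k\le\theta(j_T-j)<k+1$. Splitting the next sum at $2^k\varepsilon=\Delta+\varepsilon$ gives
$$\sum_{k\ge0}\frac1{(\Delta+2^k\varepsilon)^3}\le\frac{1+\log_2(1+\Delta/\varepsilon)+8/7}{(\Delta+\varepsilon)^3}.$$
Integrating over $x$ yields $\bar J\le C\theta^{-1}\mathcal C_\varepsilon(\nu)$. □

## C Proofs of Theorem 4 and Propositions 5 and 6

For a product law, write $F_S(x)=\mathbb P(S\le x)$, $\bar F_B(x)=\mathbb P(B\ge x)$, $\Gamma_S(x)=\int_0^xF_S$ and $\Gamma_B(x)=\int_x^1\bar F_B$. Let $f_S,f_B$ be the marginal densities. Splitting $B-S=(B-x)+(x-S)$ gives the identity of [1] and its derivative:
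$$g=\bar F_B\Gamma_S+F_S\Gamma_B,\qquad g'=f_S\Gamma_B-f_B\Gamma_S\quad\text{a.e.}\tag{10}$$

### C.1 Product laws with a prescribed margin

**Lemma 14.** *There are absolute constants $M_0,\sigma_0>0$ with the following property. For each $\kappa\in[0,1)$, some law $\nu_\kappa\in\mathcal E_\kappa(M_0,H_0(\kappa))$ has density in $[\sigma_0,M_0-\sigma_0]$ and satisfies $\mathcal C_\varepsilon(\nu_\kappa)\ge c\,\varepsilon^{\kappa-3}$ for all $\varepsilon\le1$.*

*Proof.* On $[1/4,3/4]$, let $\vartheta=0$ if $\kappa=0$, and otherwise let
$$\vartheta(x)=\tfrac12\,\mathrm{sign}(x-\tfrac12)\,|x-\tfrac12|^{1/\kappa-1}.$$
Put $w=1$ on $[0,1/4)$ and $w(x)=2(1+\vartheta(x))/x^2$ on $[1/4,3/4]$. Then $1\le w\le48$.

Let $\Phi(x)=(1-x)^2/2$ on $[3/4,1]$. Continue it to the left as the $C^1$ solution of $\Phi''=w\Phi$. As $x$ decreases from $3/4$, both $\Phi$ and $-\Phi'$ increase from their values $1/32$ and $1/4$. By Grönwall's inequality they stay below an absolute constant. So $\Phi''$ lies between two positive absolute constants on $[0,1]$.

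Let $S$ be uniform. Let $B$ be independent of $S$ with density $\Phi''/N$, where $N=-\Phi'(0)$. The joint density is bounded above and below as required. Here $\Gamma_B=\Phi/N$ and $\Gamma_S(x)=x^2/2$, so (10) gives
$$Ng'(x)=\begin{cases}(1-x^2/2)\,\Phi(x),&x<1/4,\\-\vartheta(x)\,\Phi(x),&1/4<x<3/4,\\1/2-x,&x>3/4.\end{cases}$$
If $\kappa=0$, then $\Delta=0$ on $[1/4,3/4]$. If $\kappa>0$, then $\Delta(x)\asymp|x-1/2|^{1/\kappa}$ on $[0,1]$. In both cases $\mathrm{Leb}\{\Delta\le z\}\asymp z^\kappa$ for $z\le1$, which gives the margin condition. Restricting the integral to $\{\Delta\le\varepsilon\}$ gives the bound on $\mathcal C_\varepsilon$. □

### C.2 Proof of Theorem 4

**Upper bound.** Let $\nu\in\mathcal E_\kappa(M,H)$. The set where $2^k\varepsilon\le\Delta+\varepsilon<2^{k+1}\varepsilon$ has measure at most $H2^{k+1}\varepsilon^\kappa$. On it, the integrand of $\mathcal C_\varepsilon$ is at most $4^{-k}\varepsilon^{-3}$. Summing over $k\ge0$ gives
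$$\mathcal C_\varepsilon(\nu)\le4H\varepsilon^{\kappa-3}.\tag{11}$$
Wrap Scouting Bandits with $\theta=1/4$ and $\lambda=\varepsilon T^{1/4}$, where $\varepsilon=\max\{T^{-1/4},K\beta^{-1/(3-\kappa)}\}$. By Theorem 2, the regret on the class is at most $C(T^{2/3}+K^{\kappa-3}\beta)$. This is at most $\beta$ when $K$ and $\beta/T^{2/3}$ exceed suitable constants. The worst-case regret is at most $C\varepsilon T$.

**Lower bound.** Suppose $A$ has regret at most $\beta$ on the class and at most $\varepsilon T$ on $\mathcal H(M)$, with $\varepsilon\in(0,1]$. Apply Theorem 1 to the laws $\nu_\kappa$ and $\nu_0$ of Lemma 14:
$$\beta\ge c\,\varepsilon^{\kappa-3}-C\varepsilon^{-2},\qquad\varepsilon T\ge c\,\varepsilon^{-3}-C\varepsilon^{-2}.$$
Since $\kappa<1$, the negative terms can be absorbed when $\varepsilon$ is below a constant. This gives $\varepsilon\ge c\max\{\beta^{-1/(3-\kappa)},T^{-1/4}\}$. For larger $\varepsilon$ the same bound holds because $\beta,T\ge1$. □

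### C.3 Proof of Proposition 5

Both marginal densities lie in $[\sigma,M]$. Choose monotone versions of $\varphi_S=f_S/F_S$ (nonincreasing) and $\varphi_B=f_B/\bar F_B$ (nondecreasing). Put $e_S=\Gamma_S/F_S$ and $e_B=\Gamma_B/\bar F_B$. By (10),
$$g'=\Gamma_S\Gamma_B\,\chi\quad\text{a.e.},\qquad\chi=\frac{\varphi_S}{e_S}-\frac{\varphi_B}{e_B}.$$

Log-concavity gives $F_S(y)\le F_S(x)\exp(-\varphi_S(x)(x-y))$ for $y\le x$. Integrating over $y\in[0,x]$ gives $\varphi_Se_S\le1-\exp(-\varphi_S)$. Hence $e_S'=1-\varphi_Se_S\ge\exp(-\varphi_S)$ a.e. Symmetrically, $e_B$ is nonincreasing, so $\varphi_B/e_B$ is nondecreasing.

Let $\xi=\sigma/(16M)$. On $[\xi,1-\xi]$ we have $\sigma\le\varphi_S\le M/(\sigma\xi)$, $e_S\le1$ and $\Gamma_S\Gamma_B\ge(\sigma\xi^2/2)^2$. For $x<y$ in this interval,
$$\chi(x)-\chi(y)\ge\varphi_S(y)\,\frac{e_S(y)-e_S(x)}{e_S(x)e_S(y)}\ge c\,(y-x).$$
By (1), the interval contains every price with $\Delta\le\sigma/16$, including a maximizer $x^*$. Since $\chi$ is decreasing there, it is nonnegative to the left of $x^*$ and nonpositive to the right. Thus $|\chi(x)|\ge c|x-x^*|$, and so $\Delta(x)\ge c(x-x^*)^2$ on the interval.

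This gives $\mathrm{Leb}\{\Delta\le z\}\le C\sqrt z$ for $z\le\sigma/16$. For larger $z$ the bound is trivial. Finally, wrap Scouting Bandits with $\lambda=1$ and $\theta=1/4$. Theorem 2 and (11) give regret $O(T^{2/3}+T^{5/8})$ on these markets and $O(T^{3/4})$ in the worst case. □

### C.4 Proof of Proposition 6

The bound is trivial for $T<\lambda_0^4$. Otherwise, run a single epoch of Algorithm 1 with $n=T$ and $\delta=T^{-1/4}$, using only ladder tests. Replace their comparison by $\mathsf{Probe}(z_t)-g^*_\nu$. The selection probability is at most $aT^{-1/4}\le1/2$. The proofs of Lemma 10(iii), (4), (6) and Lemma 11(ii) apply unchanged.

Let $D$ be the sum of $g^*_\nu-r_\nu(z_t)$ over the audited rounds, and let $L$ be the final load. The total drift of the counters is $-D$, so Lemma 10(iii) gives $\mathbb ED\le8T^{3/4}$. Also $\mathbb ED\le2R_T(A;\nu)$ and $\mathbb EL\le2\sqrt T+32\,\mathbb ED$. As in (8), the regret is at most
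$$\mathbb ED+(a+7M)\,\mathbb E\min\{L,T^{3/4}\}.$$
Both bounds follow. □
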